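# ON THE INTEGER-VALUED VARIABLES IN NEAR-OPTIMAL SOLUTIONS OF THE LINEAR VERTEX PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let G = (V,E) be a finite loopless graph on n vertices, none of them isolated, and let each vertex v carry a weight c_v > 0. The linear vertex packing problem is

> (VLP)  Max cX  s.t.  x_u + x_v ≤ 1 (uv ∈ E),  X ≥ 0.

Its integer solutions are the vertex packings of G, and its extreme points are (0, 1/2, 1)-valued [13]. Let z be its optimal value. For a feasible X, let I(X) be the set of vertices v with x_v integer, and call ℓ(X) = z − cX the *loss* of X. The cost of making a set S ⊆ V integer-valued is

> δ(S) = Min { ℓ(X) : X feasible, S ⊆ I(X) }.

Fixing variables at 0 or 1 defines a face of the feasible region, so this minimum is attained by a (0, 1/2, 1)-valued solution. The function δ is nondecreasing, and δ(V) is the gap between z and the weight of a best vertex packing. For a vector p we write p(S) = Σ_{v∈S} p_v.

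The following results are known about the integer-valued variables.

(i) Those of an optimal solution to (VLP) keep their values in some optimal vertex packing (Nemhauser and Trotter [13]). This has been extended to quadratic 0-1 problems [5], to systems with two unit coefficients per inequality [9], and to bisubmodular and k-submodular relaxations [8, 11].

(ii) Among the sets I(X) with X optimal, there is a unique maximal one (Picard and Queyranne [14]). The same is true for the minimizers of any k-submodular function (Hirai and Oki [6]).

Result (ii) says that the sets of cost zero are closed under union. It gives no information once the loss is positive, and we know of little work in that range. Bhore and Chan [1] adapt (i) to a single approximately optimal solution. For vertex-transitive graphs with unit weights, an inequality of Zhang [16] amounts to δ(V)/n ≤ δ(S)/|S|.

We extend (ii) to solutions of arbitrary loss. Let S_1, …, S_N be any sets of vertices, and let T_m be the set of vertices lying in at least m of them. In section 2 we prove

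> δ(T_m) ≤ (1/⌈m/2⌉) Σ_j δ(S_j)  and  Σ_m δ(T_m) ≤ 3 Σ_j δ(S_j),

and we show that the first coefficient is best possible for every m. In section 3 we deduce that the vertices can be given prices with two properties. Every solution loses at least the total price of its integer-valued variables. For every λ ≥ 0, the vertices of price at most λ can be made integer-valued together, at a loss of at most three times their total price. The theorem of Picard and Queyranne is the case λ = 0.

Section 4 extends the second inequality and the prices to k-submodular functions that are finite at some complete labeling, with 16k³ in place of 3. Section 5 gives, for integer weights, a polynomial algorithm which merges given (0, 1/2, 1)-valued solutions within the first bound.

## 2. THE COST OF A SET OF INTEGER-VALUED VARIABLES

Let X¹, …, X^N be feasible (0, 1/2, 1)-valued solutions. For each vertex v define

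> A_v = { j : x_v^j = 1 },  B_v = { j : x_v^j = 0 },  a_v = |A_v|,  b_v = |B_v|.

The sets A_v and B_v are disjoint, and feasibility gives

> A_u ⊆ B_v and A_v ⊆ B_u for every edge uv.  (2-1)

A *ranking* is a map ρ from the subsets of {1, …, N} to a totally ordered set, such that A ⊆ B implies ρ(A) ≤ ρ(B). It defines a vector Y(ρ) by

> y_v = 1 if ρ(A_v) > ρ(B_v),  y_v = 0 if ρ(A_v) < ρ(B_v),  y_v = 1/2 otherwise.

**Lemma 1.** *For every ranking ρ, the vector Y(ρ) is feasible.*

*Proof:* Suppose an edge uv is violated, say y_u = 1 and y_v ≥ 1/2. Then (2-1) gives ρ(A_u) > ρ(B_u) ≥ ρ(A_v) ≥ ρ(B_v) ≥ ρ(A_u), a contradiction. ∎

We shall choose rankings at random, and estimate the expected loss by the next lemma.

**Lemma 2.** *Let φ be a function of two nonnegative integers such that*

> φ(a,b) = −φ(b,a),  |φ(a,b) − φ(a′,b)| ≤ L|a − a′|,  φ(N,0) = M.

*Let Y¹, …, Y^M be random feasible solutions with 𝔼 Σ_i (2y_v^i − 1) = φ(a_v,b_v) for every v. Then*

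> 𝔼 Σ_i ℓ(Y^i) ≤ L Σ_j ℓ(X^j).

*Proof:* Let α ≥ 0 be an optimal dual solution to (VLP), and let β_v = Σ_{e∋v} α_e − c_v ≥ 0. Since z = Σ_e α_e, every X satisfies

> ℓ(X) = Σ_{uv∈E} α_{uv}(1 − x_u − x_v) + Σ_v β_v x_v.  (2-2)

By antisymmetry, φ obeys the same Lipschitz bound in its second argument. For an edge uv we have a_u ≤ b_v and a_v ≤ b_u by (2-1). Hence

> 2 𝔼 Σ_i (1 − y_u^i − y_v^i) = φ(b_v,a_v) − φ(a_u,b_u)
> ≤ L[(b_v − a_u) + (b_u − a_v)] = 2L Σ_j (1 − x_u^j − x_v^j).

For a vertex v,

> 2 𝔼 Σ_i y_v^i = φ(a_v,b_v) − φ(0,N) ≤ L(a_v + N − b_v) = 2L Σ_j x_v^j.

Add these inequalities with the multipliers of (2-2). ∎

Let U_1, …, U_N be independent and uniform on (0,1). Set R(∅) = 0, and for A ≠ ∅ set

> R(A) = Max_{j∈A} |{ i ∈ A : U_i ≤ U_j }| / U_j.

Then R is a ranking, R(A) ≥ |A|, and the values of R on disjoint sets are independent.

Say that a random variable Z has *type s* if Pr(Z ≥ x) = Min(1, s/x) for all x > 0; type 0 means Z = 0. Part (a) below is an identity of Daniels [3] and Simes [15], whose short proof we recall.

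**Lemma 3.** (a) *R(A) has type |A|.*

(b) *Let Z and Z′ be independent, of types s and t. Let h > 0 and ε ∈ {−1, 0, 1}. Let σ be the sign of Z − Z′ if Max(Z,Z′) ≥ h, and let σ = ε otherwise. Then 𝔼σ equals*

> Φ(s,t,h,ε) = (s − t)/H + ε(1 − s/H)(1 − t/H),  where H = Max(h,s,t).  (2-3)

*Proof:* (a) Use induction on a = |A|; the cases a ≤ 1 are immediate. Let x ≥ a, and let w be the largest U_j with j ∈ A. If w ≤ a/x, then R(A) ≥ x. Given a value w > a/x, the other a − 1 variables are independent and uniform on (0,w), so by induction R(A) ≥ x with probability (a − 1)/(xw). Therefore

> Pr(R(A) ≥ x) = (a/x)^a + ∫_{a/x}^1 [(a − 1)/(xw)] a w^{a−1} dw = a/x.

(b) Almost surely Max(Z,Z′) ≥ Max(s,t), so this maximum reaches h exactly when it reaches H. Given that both variables reach H, they are independent and both of type H, and this case contributes zero. The other three cases contribute

> (s/H)(1 − t/H) − (t/H)(1 − s/H) + ε(1 − s/H)(1 − t/H). ∎

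**THEOREM 4.** *Let S_1, …, S_N be subsets of V, not necessarily distinct. For m ≥ 1, let T_m be the set of vertices that lie in at least m of them. Then*

> δ(T_m) ≤ (1/⌈m/2⌉) Σ_j δ(S_j) for every m,  (2-4)
>
> Σ_{m≥1} δ(T_m) ≤ 3 Σ_j δ(S_j).  (2-5)

*For no m can the coefficient in (2-4) be lowered, even for unit weights. The constant in (2-5) cannot be replaced by one less than 2.*

*Proof:* Let X^j be a (0, 1/2, 1)-valued solution attaining δ(S_j). If v ∈ T_m, then a_v + b_v ≥ m, and so Max(a_v,b_v) ≥ ⌈m/2⌉. For m > N the set T_m is empty and has cost zero.

(i) Let 1 ≤ r ≤ N, and take Y = Y(ρ) with ρ(A) = Max(r, R(A)). This solution is feasible by Lemma 1. Almost surely, y_v is integer whenever Max(a_v,b_v) ≥ r. By Lemma 3 with h = r and ε = 0, we have 𝔼(2y_v − 1) = φ(a_v,b_v), where

> φ(a,b) = (a − b)/Max(r,a,b).

Regard a as a real variable. The function φ is continuous. Its derivative in a is 1/Max(r,b) for a < Max(r,b), and b/a² for a > Max(r,b). Both lie in [0, 1/r]. Also φ(N,0) = 1, so Lemma 2 yields

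> 𝔼 ℓ(Y) ≤ (1/r) Σ_j ℓ(X^j).  (2-6)

Taking r = ⌈m/2⌉ proves (2-4).

(ii) For (2-5) we combine a threshold with the random priority rule of Kleinberg and Tardos [10]. For r = 1, …, N, let

> ρ_r(A) = Max_{j∈A} U_j if |A| ≥ r,  ρ_r(A) = 0 otherwise.

These are rankings. Almost surely Y^r = Y(ρ_r) is integer on T_{2r−1}, which contains T_{2r}.

The expectation of 2y_v^r − 1 is (a_v − b_v)/(a_v + b_v) if both a_v and b_v reach r. It is the sign of a_v − b_v if exactly one does, and zero if neither does. The sum over r is thus ψ(a_v,b_v), where

> ψ(a,b) = (a − b) + Min(a,b)(a − b)/(a + b),  ψ(0,0) = 0.

This function is continuous and antisymmetric, and ψ(N,0) = N. Its derivative in a is 1 + 2b²/(a + b)² for a > b, and 2 − 2b²/(a + b)² for a < b. Both lie in [0, 3/2]. By Lemma 2,

> Σ_m δ(T_m) ≤ 2 𝔼 Σ_r ℓ(Y^r) ≤ 3 Σ_j δ(S_j).

(iii) For the lower bounds, take d ≥ 2 disjoint triangles, and choose a vertex w_i in the i-th. For each ordered pair i ≠ j, add a vertex u_{ij} adjacent to w_i and to u_{ji}. All weights are 1.

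The triangles and the edges u_{ij}u_{ji} partition the vertices. In any feasible solution a triangle carries at most 3/2 and an edge at most 1. Hence the all-1/2 solution is optimal, and the loss of a solution is the sum of its shortfalls on these parts.

Let S_i = { u_{ij}, u_{ji} : j ≠ i }, and let T be the set of all the u_{ij}. For a fixed i, give the value 1 to the vertices u_{ij}, the value 0 to w_i and to the vertices u_{ji}, and the value 1/2 to the rest. This shows that δ(S_i) ≤ 1/2.

Now let X be feasible and integer on T, and suppose that b of the vertices w_i have a positive value. Each of the other d − b triangles falls short by at least 1/2. If w_i and w_j both have positive values, then u_{ij} and u_{ji} both have the value 0. Therefore

> ℓ(X) ≥ (d − b)/2 + b(b − 1)/2 ≥ (d − 1)/2.

List each S_i exactly r = ⌈m/2⌉ times. Then T_m = T, the listed sets have total cost at most rd/2, and δ(T_m) ≥ (d − 1)/2. As d grows, this shows that the coefficient 1/r is best possible. With r = 1 we have T_1 = T_2 = T, which proves the last assertion. ∎

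## 3. THE PRICES OF THE INTEGER-VALUED VARIABLES

Consider the nonempty compact convex set

> P = { p ∈ ℝ^V : p ≥ 0 and p(S) ≤ δ(S) for all S ⊆ V }.

If δ were submodular, P would be a polymatroid, and its lexicographically optimal base would satisfy p(S) = δ(S) on each of its own lower level sets (Fujishige [4]). Inequality (2-5) can take the place of submodularity, at the expense of a factor 3.

**Lemma 5.** *For every chain C_1 ⊂ … ⊂ C_d of subsets of V, there is a p ∈ P such that δ(C_i) ≤ 3p(C_i) for all i.*

*Proof:* Let η_1, …, η_d ≥ 0 be rational, and let w_v be the sum of the η_i with v ∈ C_i. By linear programming duality, there are numbers μ_S ≥ 0 such that

> Σ_{S∋v} μ_S ≥ w_v for all v,  Σ_S μ_S δ(S) = Max_{p∈P} wp.

The dual constraints are rational, so μ may be taken rational. After scaling, we may assume that η and μ are integer.

List each set S exactly μ_S times. For this list, T_m contains { v : w_v ≥ m }, and the latter set is C_i for η_i values of m. Thus (2-5) gives

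> Σ_i η_i δ(C_i) ≤ 3 Max_{p∈P} Σ_i η_i p(C_i).

By continuity this holds for all real η ≥ 0. Apply the minimax theorem to Σ_i η_i (3p(C_i) − δ(C_i)), with p in P and η in the unit simplex. It yields a p for which every term 3p(C_i) − δ(C_i) is nonnegative. ∎

**THEOREM 6.** *There are prices p_v ≥ 0 with the following properties, where V_λ = { v : p_v ≤ λ }.*

(a) *Every feasible solution X to (VLP) has ℓ(X) ≥ p(I(X)).*

(b) *For every λ ≥ 0 there is a feasible solution X^λ, integer on V_λ, with ℓ(X^λ) ≤ 3p(V_λ).*

*Proof:* Call C a *lower set* of p if p_u < p_v whenever u ∈ C and v ∉ C. The lower sets of p form a chain, which includes all the sets V_λ. For p ∈ P let

> Γ(p) = { q ∈ P : δ(C) ≤ 3q(C) for every lower set C of p }.

This set is convex, and it is nonempty by Lemma 5.

Suppose that p^i → p and q^i → q, with q^i ∈ Γ(p^i). A lower set C of p is defined by strict inequalities, so it is a lower set of p^i for large i. Passing to the limit gives δ(C) ≤ 3q(C). Hence Γ has a closed graph.

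By Kakutani's fixed point theorem, some p lies in Γ(p). Property (a) holds because p(I(X)) ≤ δ(I(X)) ≤ ℓ(X). Property (b) holds because p ∈ Γ(p). ∎

At λ = 0, property (a) says that I(X) ⊆ V_0 for every optimal X, and property (b) gives an optimal solution that is integer on all of V_0. This is the theorem of [14].

For λ > 0, the set V_λ plays the same part for near-optimal solutions, in two senses:

(i) Any feasible X has at most ℓ(X)/λ integer-valued variables outside V_λ.

(ii) Any feasible X with at least |V_λ| integer-valued variables has ℓ(X) ≥ p(V_λ) ≥ ℓ(X^λ)/3, because V_λ consists of the cheapest vertices.

Theorem 6 is an existence result. We do not claim that the prices can be computed in polynomial time, or that the constant 3 is the least possible.

## 4. EXTENSION TO k-SUBMODULAR FUNCTIONS

Consider points x ∈ {0, 1, …, k}^V. The values 1, …, k are *labels*, and 0 now plays the part of 1/2. Let I(x) = { v : x_v ≠ 0 }. Three operations are defined coordinatewise:

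- (x ⊓ y)_v is x_v if x_v = y_v, and 0 otherwise;
- (x ⊔ y)_v is 0 if x_v and y_v are different labels, and Max(x_v,y_v) otherwise;
- (x ∘ y)_v is x_v if x_v ≠ 0, and y_v otherwise.

Note that x ∘ y = x ⊔ (x ⊔ y). This is the operation used in [14] to merge two optimal solutions.

A function f with values in ℝ ∪ {+∞} is *k-submodular* [7] if

> f(x) + f(y) ≥ f(x ⊓ y) + f(x ⊔ y) for all x, y.

The points where f is finite are then closed under all three operations. In this section f is k-submodular, normalized to have minimum 0, and finite at some x with I(x) = V. We put δ(S) = Min { f(x) : S ⊆ I(x) }. The identity (2-2) is no longer available, so a different argument is needed.

Let x be a random point with f(x) finite, and let q_v(l) = Pr(x_v = l) for each label l. As in [10], form the *composite* y = x¹ ∘ x² ∘ … of independent copies of x. Almost surely this product becomes constant after finitely many factors, and I(y) is the set of all v with Pr(x_v ≠ 0) > 0. For these v,

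> Pr(y_v = l) = q_v(l)/Pr(x_v ≠ 0) ≥ q_v(l).  (4-1)

For 0 < θ ≤ 1, let y[θ] be obtained from y by setting to 0 every label y_v with q_v(y_v) < θ.

**Lemma 7.** *∫_0^1 𝔼 f(y[θ]) dθ ≤ 𝔼 f(x).*

*Proof:* Take x independent of y. Almost surely I(x) ⊆ I(y), and then x ⊓ (x ⊔ y) = x ⊓ y. Apply k-submodularity to the pairs (x, y) and (x, x ⊔ y), and add:

> 2f(x) + f(y) ≥ 2f(x ⊓ y) + f(x ∘ y).

(Compare the analysis of expansion moves in [2].) Since x ∘ y has the same distribution as y, we obtain

> 𝔼 f(x ⊓ y) ≤ 𝔼 f(x).  (4-2)

Now fix y. For A ⊆ I(y), let g(A) be the value of f at the point equal to y on A and to 0 elsewhere. The function g is submodular. Every random set A with g(A) finite therefore satisfies Lovász's inequality [12]:

> 𝔼 g(A) ≥ ∫_0^1 g({ v : Pr(v ∈ A) ≥ θ }) dθ.

This remains valid when g takes infinite values. Among the distributions with the same marginals and no larger 𝔼 g(A), choose one maximizing 𝔼|A|². Uncrossing shows that it is supported on a chain, and its value is then the right-hand side.

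Apply the inequality to A = I(x ⊓ y), for which Pr(v ∈ A) = q_v(y_v). The integrand becomes f(y[θ]). Average over y and use (4-2). ∎

Since y[θ] is a left-continuous step function of θ, the lemma also shows that f(y[θ]) is almost surely finite for each θ.

**Lemma 8.** *If Pr(x_v ≠ 0) ≥ 1/2 for all v ∈ S, then δ(S) ≤ 8k² 𝔼 f(x).*

*Proof:* Let 0 < θ ≤ 1/(2k). Every v ∈ S has a label l with q_v(l) ≥ θ, so v is labeled in y[θ] with positive probability. By (4-1), a label that occurs at a vertex in y[θ] with positive probability occurs there with probability at least θ.

Let w be the composite of independent copies of y[θ]. Almost surely S ⊆ I(w), and w[τ] = w for all τ ≤ θ. Since f ≥ 0, Lemma 7 applied to the random point y[θ] gives

> θ δ(S) ≤ θ 𝔼 f(w) ≤ 𝔼 f(y[θ]).

Integrate over 0 < θ ≤ 1/(2k), and apply Lemma 7 to x. ∎

**THEOREM 9.** *Let f be k-submodular, with minimum 0, and finite at some x with I(x) = V. For sets S_j and T_m as in Theorem 4,*

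> Σ_{m≥1} δ(T_m) ≤ 16k³ Σ_j δ(S_j).

*Moreover, Theorem 6 holds with f in place of ℓ and 16k³ in place of 3. In neither statement can 16k³ be replaced by a number less than k.*

*Proof:* For each j choose a point attaining δ(S_j). Let x be drawn uniformly from this list of N points, and let y be its composite. All the q_v(l) are multiples of 1/N, so Lemma 7 reads

> Σ_{r=1}^N 𝔼 f(y[r/N]) ≤ Σ_j δ(S_j).

Let m ≤ N, r = ⌈m/(2k)⌉ and v ∈ T_m. At least m points of the list label v. The labels used fewer than r times at v account for at most k(r − 1) < m/2 of these points. By (4-1), v is labeled in y[r/N] with probability at least 1/2. Lemma 8 then gives

> δ(T_m) ≤ 8k² 𝔼 f(y[r/N]).

Each r arises from at most 2k values of m, and the inequality of the theorem follows. The proofs in section 3 use only this inequality and the fact that δ is finite, nondecreasing and zero on ∅. They therefore apply unchanged.

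For the lower bound, let V consist of the k-element subsets of {1, …, d}, and identify the labels of v with its k elements. Let f(x) be the number of elements of {1, …, d} used as labels in x. An element used in x ⊔ y is used in x or in y, and one used in x ⊓ y is used in both. Hence f is k-submodular.

The d sets S_i = { v : i ∈ v } have cost 1 and cover each v exactly k times, whereas δ(V) = d − k + 1. Thus Σ_m δ(T_m) = k(d − k + 1) and Σ_i δ(S_i) = d. Also, any prices with property (a) satisfy k·p(V) ≤ d. Both constants are therefore at least k(d − k + 1)/d, which tends to k. ∎

At λ = 0 we recover, for these functions, the statement of [6] that all maximal minimizers label the same variables.

## 5. ALGORITHM FOR MERGING THE INTEGER-VALUED VARIABLES

We return to (VLP), now with integer weights, and remove the randomness from (2-6) by the method of conditional expectations. The input consists of feasible (0, 1/2, 1)-valued solutions X¹, …, X^N and an integer r with 1 ≤ r ≤ N.

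The numbers U_j are fixed one at a time, from the largest to the smallest. A *state* consists of the set J of indices not yet treated, the last number θ fixed, and, for each vertex v, a record h_v and a sign ε_v. With Φ as in (2-3), the *value* of a state is

> F = Σ_v c_v Φ_v,  where Φ_v = Φ( |A_v ∩ J|/θ, |B_v ∩ J|/θ, h_v, ε_v ).

Let K = 17N³c(V).

**Merging procedure:**

(1) *Starting:* set J = {1, …, N} and θ = 1. For all v, set h_v = r and ε_v = 0.

(2) *Selecting:* choose j ∈ J and θ′ ∈ { θ/K, 2θ/K, …, θ } so that the state produced by step (3) has the largest value.

(3) *Updating:* for each v with j ∈ A_v and |A_v ∩ J|/θ′ ≥ h_v, set h_v = |A_v ∩ J|/θ′ and ε_v = 1. Do the same for B_v, with ε_v = −1. Then remove j from J and set θ = θ′.

(4) *Stopping:* if J ≠ ∅, go to step (2). Otherwise return Y, where y_v = (1 + ε_v)/2.

**THEOREM 10.** *For integer weights, the merging procedure can be carried out in polynomial time. Its output Y is feasible, y_v is integer whenever Max(a_v,b_v) ≥ r, and*

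> ℓ(Y) ≤ (1/r) Σ_j ℓ(X^j).

*Proof:* (i) Let J_i be the set J at the start of the i-th pass, and let j_i and θ_i be the choices made in that pass. Define ρ(A) as the lexicographically largest among (r,0) and the pairs (|A ∩ J_i|/θ_i, i) with j_i ∈ A. This is a ranking, and Y = Y(ρ), so Y is feasible by Lemma 1.

If |A| ≥ r, the first index of A to be treated gives a pair above (r,0). Two disjoint sets can share no rank other than (r,0). This proves the assertion on integrality.

(ii) Fix a state and an index j ∈ J, and regard the updated Φ_v as a function of τ = 1/θ′. Put a = |A_v ∩ J| and b = |B_v ∩ J|. The points h_v/a and h_v/b, where defined, cut the range of τ into at most three intervals. On each of them, (2-3) is a polynomial in τ of degree at most 2, with values in [−1,1]; it is constant once Max(a,b)τ ≥ h_v. Counting the two possible jumps, Φ_v has total variation at most 16.

It follows that F has total variation at most 16c(V) and consists of at most 2n + 1 quadratic pieces. In step (2) it is therefore enough to examine, for each j, the two ends of the grid and the grid points at or next to the breakpoints and stationary points. Each θ is a product of at most N fractions with denominator K, so all numbers have polynomial length. The running time is thus polynomial.

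(iii) From a given state, suppose that the indices of J receive independent uniform numbers in (0,θ), and are treated by step (3) in decreasing order of these numbers. The largest quotients arising for A_v and for B_v are independent. By Lemma 3(a) they have types |A_v ∩ J|/θ and |B_v ∩ J|/θ. By Lemma 3(b), Φ_v is the expected final value of ε_v.

In this experiment the first index j is uniform in J, and its number θ′ is the maximum of |J| uniform variables. Given j and θ′, the other numbers are independent and uniform on (0,θ′). Hence the expected value of the next state is F.

The ratio θ′/θ has density at most N, so each cell of the grid has probability at most N/K. By the bound on the variation, rounding θ′ up to the grid changes the expectation by at most 16c(V)N/K. Consequently each pass of the procedure lowers F by at most this amount.

At the start, z − (c(V) + F)/2 is the expected loss estimated in (2-6); the proof of that estimate applies to any feasible (0, 1/2, 1)-valued X^j. At the end, the same quantity is ℓ(Y). Therefore

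> ℓ(Y) − (1/r) Σ_j ℓ(X^j) ≤ 8c(V)N²/K < 1/(2r).

All these losses are multiples of 1/2. The left-hand side is thus a multiple of 1/(2r), and it cannot be positive. ∎

**Application:** Suppose we are given (0, 1/2, 1)-valued feasible solutions of average loss Δ, and that every variable is integer in at least a fraction γ > 0 of them. They may disagree with one another in any way. With r = ⌈γN/2⌉, the procedure returns a vertex packing of weight at least z − 2Δ/γ, whatever the size of the graph and the number of solutions.
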